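# Minimax risk for the increments and shadow prices of the budget-value curve

Claude

*Autonomous unpublished manuscript*

## Abstract

For a binary treatment and outcome on a known alphabet of $d$ covariate cells, the oracle value of treatment capacity can be estimated uniformly over budgets at the same minimax rate as its full-capacity value. We determine how far the loss can be strengthened at this rate. We assume independent sampling, consistency, conditional exchangeability, and a known overlap bound $\epsilon$. Our loss adds to the error at zero budget the absolute errors of $k$ consecutive increments of the curve, with worst-case breakpoints in $[0,1]$. For all $n\ge1$, $d\ge2$, $0<\epsilon\le1/2$, and $1\le k\le\infty$, the minimax squared risk is, up to universal constants,

$$\min\Big\{1,\ \frac{d}{n\epsilon\,\log\{e+d/k+d^3/(n\epsilon)\}}\Big\}.$$

The supremum-norm rate therefore persists in $q$-variation for every $q>1$. In total variation, its logarithmic gain is lost entirely when $d^3\le n\epsilon$. For the derivative of the curve, the shadow price of capacity, one randomized estimator attains the minimax rate for every integrated $q$th-power loss with $q\ge1$. It also attains the minimax rate for the fraction of mispriced budgets at every tolerance below a universal constant.

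## 1 Introduction

The budget-value curve $b\mapsto V_b(P)$ gives the best population outcome when at most a share $b$ can be treated. The paper that prompted this one, cited below as [Source], shows that under fixed overlap its squared supremum risk has order $\min\{1,d/[n\log(ed)]\}$. This is the order for the full-capacity value alone. It improves by a logarithm on the order $d/n$ for estimating the cell effects themselves.

A planner who considers expanding a program in stages needs the increments of this curve and, in the limit, its slope. A supremum bound controls $k$ increments only at the price of a factor $k$. We ask how much of this finer information is available at the original rate.

Theorem 1 gives the answer for every $k$, under the causal assumptions of [Source] and on the full budget interval. The logarithm $\log(ed)$ is replaced by

$$\log\{e+d/k+d^3/(n\epsilon)\}.$$

Fix the overlap and any $\delta>0$. The theorem has three consequences.

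- Up to $d^{1-\delta}$ increments can always be estimated jointly at the original rate.
- If $d\ge n^{1/3+\delta}$, the whole curve can be estimated at that rate in total variation.
- If $d\le n^{1/3}$, no estimator retains any of the logarithmic gain in total variation.

Corollary 1 shows that, among $q$-variation norms, the failure occurs only at $q=1$.

Theorem 2 treats the shadow price. For every sufficiently small tolerance $s$, the minimax expected fraction of budgets mispriced by at least $s$ has order

$$\psi(s)=\min\Big\{1,\ \frac{\min(d,1/s)}{\sqrt n}+\frac{d}{n\epsilon s^2\log(e+ds)}\Big\}.\tag{1}$$

One randomized estimator attains this order at all such tolerances, and it attains the minimax rate for every power loss with exponent at least one.

The lower bounds use many groups of nearly tied cells placed at different prices. The upper bounds use an exact reduction of Poisson counts to Gaussian variables. They also extend the factor-one dual contraction of [Source] to variation norms.

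Section 2 discusses related work, and Section 3 defines the model and losses. Section 4 states the results, and Section 5 gives limitations. The appendices contain the estimators and proofs.

## 2 Related work

The closest result is [Source, Theorem 1], which extends the scalar rate of CausalSmith [2026] to the supremum norm. Its full-interval case corresponds to $k=1$ here. Its converse places all effects around one price. We keep its model and dual representation, but we use neither its estimator nor its lower bound. Chernozhukov et al. [2018] give limit theory for sorted effect curves under regularity conditions. The shadow-price curve is the positive part of such a curve, and our class permits arbitrary ties and rare cells.

The cube-root threshold has a precedent in Han et al. [2018, Theorem 1]. They estimate a $d$-point distribution up to permutation and, for $n\gtrsim d/\log d$, obtain the $\ell_1$ rate $\sqrt{d/(n\log n)}+\widetilde\Theta(\sqrt{d/n}\wedge n^{-1/3})$. Here $\widetilde\Theta$ hides arbitrarily small powers of $n$. The idea that locally crowded parameters produce the logarithmic gain is theirs.

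Vinayak et al. [2019] estimate the bias distribution of $N$ coins tossed $t$ times each. They obtain the Wasserstein-1 rate $(t\log N)^{-1/2}$ for $\log N\lesssim t\lesssim N^{2/9-\delta}$, and they conjecture that their estimator keeps this rate up to $t=N^{2/3-\delta}$. Our target differs from both: it is a law of contrasts of ratios, with unknown and unequal weights and propensities. For this target we find the rate up to constants through the whole transition, treat losses beyond Wasserstein-1, and interpolate to the supremum norm.

Logarithmic gains for nonsmooth functionals go back to Lepski et al. [1999], who used Fourier approximation, and to Cai and Low [2011] and Jiao et al. [2018]. Koch et al. [2026] adapt this theory to the scalar optimal value in a Gaussian model with bounded signals.

Several of our tools are standard: deconvolution kernels [Stefanski and Carroll, 1990], monotone rearrangement [Chernozhukov et al., 2010], comparison across scales [Lepski, 1990], and Assouad's method. Teh and Polyanskiy [2023] compare Poisson and Gaussian mixtures by analytic methods, in a spirit related to Lemma 5.

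## 3 Setup and assumptions

Throughout, $n\ge1$, $d\ge2$, and $0<\epsilon\le1/2$ are known. Constants in $\lesssim$ and $\asymp$ are universal, except that they may depend on an exponent $q$ where one appears. For a set of budgets or prices, $|\cdot|$ is Lebesgue measure. We write $\|\cdot\|_r$ for the $L^r$ norm on $[0,1]$ and $\|\cdot\|_{L_r}$ for the norm of a random variable.

A full-data law $P$ governs $X\in[d]$ and $A,Y(0),Y(1)\in\{0,1\}$. Put $p_j=P(X=j)$, $\mu_{aj}=E_P[Y(a)\mid X=j]$, and $\tau_j=\mu_{1j}-\mu_{0j}$. Write $\tau_j^+=\max(\tau_j,0)$. Sums over $j$ omit cells with $p_j=0$.

**Assumption 1** (Sampling). The $n$ records are independent copies of $(X,A,Y)$.

**Assumption 2** (Identification).

- (Consistency.) $Y=Y(A)$.
- (Exchangeability.) $(Y(0),Y(1))\perp A\mid X$.
- (Overlap.) $\epsilon\le P(A=1\mid X=j)\le1-\epsilon$ whenever $p_j>0$.

Let $\mathcal M_{d,\epsilon}$ be the class of laws satisfying Assumption 2. Every supremum over $P$ is over this class, and every expectation uses Assumption 1.

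**Definition 1** (Budget value). With $B(P)=\sum_jp_j\mu_{0j}$, set

$$V_b(P)=B(P)+\max\Big\{\sum_jp_j\pi_j\tau_j:\ \pi\in[0,1]^d,\ \sum_jp_j\pi_j\le b\Big\},\qquad b\in[0,1].$$

**Definition 2** (Demand and shadow price). The effect law, the demand at price $t\in[0,1]$, and the dual process are

$$\Gamma_P=\sum_jp_j\delta_{\tau_j^+},\qquad D_P(t)=\sum_jp_j1\{\tau_j>t\},\qquad F_P(t)=B(P)+\int_t^1D_P .$$

For measurable $D:[0,1]\to\mathbb R$, let $\mathcal RD(b)=|\{t\in[0,1]:D(t)>b\}|$. The shadow-price curve is $\lambda(P)=\mathcal RD_P$.

Thus $\lambda_b(P)$ is nonincreasing in $b$, and it has law $\Gamma_P$ when $b$ is uniform. An optimal policy treats the cells with positive effects in decreasing order of effect. Hence

$$V_b(P)=B(P)+\int_0^b\lambda_u(P)\,du=\min_{t\in[0,1]}\{bt+F_P(t)\},\qquad F_P(t)=\max_{b\in[0,1]}\{V_b(P)-bt\}.\tag{2}$$

The minimum formula is the dual representation of [Source, Proposition 1].

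**Definition 3** (Increment norms). For bounded $h:[0,1]\to\mathbb R$ and an integer $k\ge1$, set

$$\mathrm{TV}_k(h)=\sup_{0\le b_0\le\dots\le b_k\le1}\sum_{i=1}^k|h(b_i)-h(b_{i-1})|,\qquad\|h\|_{(k)}=|h(0)|+\mathrm{TV}_k(h).$$

For $k=\infty$, take the supremum over finite $k$. The $q$-variation norm $\|h\|_{q\text{-var}}$ is $|h(0)|$ plus the supremum of $(\sum_i|h(b_i)-h(b_{i-1})|^q)^{1/q}$ over all finite partitions.

We have $\|h\|_\infty\le\|h\|_{(1)}\le3\|h\|_\infty$ and $\mathrm{TV}_{k+k'}\le\mathrm{TV}_k+\mathrm{TV}_{k'}$. The norm $\|\cdot\|_{(\infty)}$ is the bounded-variation norm. Both transforms in (2) contract every $\mathrm{TV}_k$.

**Proposition 1** (Dual contraction in variation). For bounded $F$ on $[0,1]$, let $\mathcal LF(b)=\inf_{t\in[0,1]}\{bt+F(t)\}$. For all bounded $F,F'$ and $1\le k\le\infty$,

$$\mathrm{TV}_k(\mathcal LF-\mathcal LF')\le\mathrm{TV}_k(F-F').$$

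The same inequality holds for the map $V\mapsto\sup_b\{V_b-bt\}=-\mathcal L(-V)(t)$.

## 4 Minimax risk for increments and shadow prices

With $d/\infty=0$, define $r_k>0$ by

$$r_k^2=\min\Big\{1,\ \frac{d}{n\epsilon\log\{e+d/k+d^3/(n\epsilon)\}}\Big\}.$$

If $n\epsilon<1$, then $r_1\asymp1$. Otherwise the logarithm at $k=1$ has order $\log(ed)$. In both cases,

$$r_1^2\asymp\min\Big\{1,\frac d{n\epsilon\log(ed)}\Big\},\qquad n^{-1/2}\lesssim r_1\le r_k\lesssim r_1\sqrt{\log(ed)}.\tag{3}$$

**Theorem 1** (Matched increment risk). For every $n\ge1$, $d\ge2$, $0<\epsilon\le1/2$, and $k\in\{1,2,\dots,\infty\}$,

$$\inf_{\widehat V}\sup_PE_P\big\|\widehat V-V(P)\big\|_{(k)}^2\asymp r_k^2 .$$

The infimum is over all maps from the sample to bounded functions on $[0,1]$.

The case $\epsilon=1/2$ is a balanced randomized trial, so confounding is not what removes the logarithm. The next result locates the loss exactly in the scale of variation norms.

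**Corollary 1** (The endpoint $q=1$). For the same $n,d,\epsilon$, and estimators,

$$\inf_{\widehat V}\sup_PE_P\|\widehat V-V(P)\|_{q\text{-var}}^2\asymp\begin{cases}\min\{1,\ d/[n\epsilon\log(ed)]\},&1<q<\infty,\\ \min\{1,\ d/[n\epsilon\log\{e+d^3/(n\epsilon)\}]\},&q=1.\end{cases}$$

A shadow-price estimator is a jointly measurable, $[0,1]$-valued function of the budget, the sample, and auxiliary randomness. For a nondecreasing $\ell:[0,1]\to[0,\infty)$, its integrated loss is

$$\mathrm{Loss}_\ell(\widehat\lambda,P)=\int_0^1\ell\big(|\widehat\lambda_b-\lambda_b(P)|\big)\,db.$$

**Theorem 2** (Shadow-price risk for monotone losses). There is a universal $s_*>0$ for which the following hold for every $n\ge1$, $d\ge2$, and $0<\epsilon\le1/2$, with $\psi$ as in (1).

- (Attainment.) The randomized estimator of Algorithm 2 is nonincreasing in $b$ and does not depend on $\ell$. For every nondecreasing $\ell$, it satisfies
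$$\sup_P\big\|\mathrm{Loss}_\ell(\widehat\lambda,P)\big\|_{L_2}\lesssim\sup_{0<s\le1}\ell(s)\psi(s).$$
- (Converse.) For every estimator and every nondecreasing $\ell$,
$$\sup_PE_P\,\mathrm{Loss}_\ell(\widehat\lambda,P)\gtrsim\sup_{0<s\le s_*}\ell(s)\psi(s).$$

Since $\psi$ is nonincreasing, the two suprema differ by at most the factor $\ell(1)/\ell(s_*)$ when $\ell(s_*)>0$. That factor does not involve $n$, $d$, or $\epsilon$.

**Corollary 2** (Mispricing and power losses). For $0<s\le s_*$, the minimax value of $E_P|\{b:|\widehat\lambda_b-\lambda_b(P)|\ge s\}|$ has order $\psi(s)$. Moreover,

$$\inf_{\widehat\lambda}\sup_PE_P\|\widehat\lambda-\lambda(P)\|_q^q\asymp\begin{cases}n^{-1/2}+r_\infty^{\,q},&1\le q\le2,\\ n^{-1/2}+r_1^2,&2<q<\infty.\end{cases}$$

Algorithm 2 attains all of these orders.

The form of the logarithm has a simple explanation. With equal masses, a cell effect has standard error about $\sigma=\sqrt{d/(n\epsilon)}$. The price axis then has room for about $1/\sigma$ separate groups of nearly tied cells, and a $k$-increment loss can collect errors from about $k$ groups. Each group holds about $d/k+d\sigma$ cells, and an estimator gains only the logarithm of that number.

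The upper bounds deconvolve each cell's contribution to demand. Theorem 1 passes from demand to value through Proposition 1. Theorem 2 estimates the shadow price at each dyadic tolerance and merges these estimates from coarse to fine.

## 5 Discussion and limitations

The rate of [Source] holds for much stronger losses than the supremum norm. In total variation, its validity depends on how crowded the cell effects can be. For fixed overlap and $d\asymp n^\alpha$, the squared risk has order $d/n$ when $0<\alpha\le1/3$ and $d/(n\log d)$ when $1/3<\alpha\le1$. The transition is also resolved. For example, $d\asymp n^{1/3}\log n$ gives $d/(n\log\log n)$.

### 5.1 Limitations and future work

The results concern the full budget interval and identify rates, not leading constants. The estimators use $d$ and $\epsilon$, and the estimator in Theorem 1 also uses $k$. We do not study the numerical evaluation of their integrals.

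The converse in Theorem 2 covers only tolerances up to $s_*$. Some such restriction is necessary, since the constant estimate $1/2$ never errs by more than $1/2$. Unlike those of [Source], the proofs here have not been machine-checked.

# Appendices

## A Estimators and supporting bounds

### A.1 Estimators

For $z=(z_{ay})\in\mathbb R^4$, with $0/0=0$, define

$$\theta(z)=\Big[\frac{z_{11}^2}{z_{10}^2+z_{11}^2}-\frac{z_{01}^2}{z_{00}^2+z_{01}^2}\Big]_+ .$$

Fix an even Schwartz probability density $\kappa$ on $\mathbb R$ whose Fourier transform $\hat\kappa$ is supported in $[-1,1]$. One example is the normalized square of the Fourier transform of a smooth even bump on $[-1/2,1/2]$.

For $\rho\ge e$, put $\omega=\sqrt{(\log\rho)/24}$. Let $g_\rho$ have Fourier transform $v\mapsto\hat\kappa(v/\omega)e^{v^2/2}$, and let $G_\rho=g_\rho^{\otimes4}$.

**Algorithm 1** (Cell statistics, $n\ge2$).

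1. Let $\widehat p_j$ be the covariate frequencies among the first $m=\lceil n/2\rceil$ records.
2. Draw $M\sim\mathrm{Pois}(n/8)$. If $M>n-m$, any curve built from these statistics is set to zero. Otherwise, let $N_{ay,j}$ count the records equal to $(j,a,y)$ among the next $M$.
3. Conditionally independently, draw $Z_{ay,j}\ge0$ with $Z_{ay,j}^2\sim\chi^2_{1+2N_{ay,j}}$. Write $Z_j=(Z_{ay,j})_{a,y}$.
4. For $\rho\ge e$ and $t\in[0,1]$, set $U_j^\rho(t)=\int1\{\theta(Z_j+z)>t\}\,G_\rho(z)\,dz$.

For $0<s\le1$, define

$$\rho_s=e+ds,\qquad L_s=\log\rho_s,\qquad\chi(s)=\frac d{n\epsilon s^2L_s},\qquad a_s=\frac{\rho_s^{1/6}}{n\epsilon s^2}.$$

Then $4\chi(s)\le\chi(s/2)\le8\chi(s)$ and $\psi(s)\le\psi(s/2)\le8\psi(s)$.

**Algorithm 2** (Shadow-price estimator). If $\chi(1)\ge1$, report zero. Otherwise $n\ge2$. Let $\mathcal S$ be the finite set of $s\in\{1,1/2,1/4,\dots\}$ with $\chi(s)\le1$, and let $\underline s=\min\mathcal S$.

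1. For $s\in\mathcal S$, let $\mathcal A_s=\{j:\widehat p_j\le a_s\}$ if $ds\ge1$, and $\mathcal A_s=\emptyset$ otherwise.
2. Set $\widehat\lambda^s=\mathcal R\widehat D_s$, where
$$\widehat D_s(t)=\sum_{j\in\mathcal A_s}\widehat p_jU_j^{\rho_s}(t)+\sum_{j\notin\mathcal A_s}\widehat p_j1\{\theta(Z_j)>t\}.$$
3. Set $\widetilde\lambda^1=\widehat\lambda^1$. Pointwise in $b$, define successively
$$\widetilde\lambda^s=\operatorname{median}\{\widetilde\lambda^{2s}-6s,\ \widehat\lambda^s,\ \widetilde\lambda^{2s}+6s\}.$$
Report $\widehat\lambda=\widetilde\lambda^{\underline s}$.

Each median is nonincreasing in $b$ and lies between $\widetilde\lambda^{2s}$ and $\widehat\lambda^s$. The output is therefore nonincreasing and $[0,1]$-valued.

The overflow event $\{M>n-m\}$ has probability at most $2^{-n/2}E2^M\le e^{-n/5}$. We analyze the *ideal experiment*, in which step 2 of Algorithm 1 has unlimited records. It agrees with the actual experiment off the overflow event. If the loss of the zero curve is at most $c$, overflow therefore adds at most $ce^{-n/10}\lesssim c/\sqrt n$ to the $L_2$ norm of the loss.

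In the ideal experiment, the counts $N_{ay,j}$ are independent Poisson variables with means $nP(X=j,A=a,Y=y)/8$. They are also independent of $\widehat p$.

### A.2 Process estimates

We first record two standard properties of rearrangement.

**Lemma 1** (Rearrangement bounds). For integrable $D,D'$, we have $\|\mathcal RD-\mathcal RD'\|_1\le\|D-D'\|_1$. If $D,D'$ are the survival functions of jointly defined $[0,1]$-valued variables $T,T'$, then for $s\ge0$,

$$\int_0^1(|\mathcal RD-\mathcal RD'|-s)_+\,db\le E(|T-T'|-s)_+ .$$

*Proof.* For the first claim, integrate $|1\{D(t)>b\}-1\{D'(t)>b\}|$ in both orders. For the second,

$$E(T-T'-s)_+=\int\Pr(T'\le t,\ T>t+s)\,dt\ge\int\{\Pr(T>t+s)-\Pr(T'>t)\}_+\,dt.$$

Equality holds for the pair $(\mathcal RD(b),\mathcal RD'(b))$ with uniform $b$, because its level sets are nested. Add the inequality with the roles exchanged. ∎

Put $\sigma_j=(n\epsilon p_j)^{-1/2}$. Deconvolution reduces the spread of a cell estimate by $\sqrt{\log\rho}$, at the cost of a small power of $\rho$ in variance.

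**Lemma 2** (Cell bounds). In the ideal experiment, for $\rho\ge e$:

- (Plug-in error.) $\|\theta(Z_j)-\tau_j^+\|_{L_8}\lesssim\sigma_j$.
- (Mean.) $EU_j^\rho$ is the survival function of a $[0,1]$-valued variable $T_j^\rho$ with $\|T_j^\rho-\tau_j^+\|_{L_8}\lesssim\sigma_j/\sqrt{\log\rho}$.
- (Fluctuation.) For $r=1,2$, $\ E\|U_j^\rho-EU_j^\rho\|_r^2\lesssim\rho^{1/4}\min(1,\sigma_j)^{2/r}$.

*Proof.* 1. *Gaussian reduction.* Put $x_{ay,j}=\frac12\sqrt{nP(X=j,A=a,Y=y)}$. The noncentral law $\chi_1^2(x^2)$ is the mixture of $\chi^2_{1+2N}$ over $N\sim\mathrm{Pois}(x^2/2)$ [Johnson et al., 1995, Chapter 29]. So $Z_j$ is distributed as the coordinatewise absolute value of $x_j+\zeta_j$, where $\zeta_j\sim N(0,I_4)$. Both $\theta$ and $G_\rho$ are even in each coordinate. We may therefore take $Z_j=x_j+\zeta_j$. Assumption 2 gives $\theta(x_j)=\tau_j^+$.

2. *Stability of $\theta$.* For plane vectors $v\ne0$ and $v'$ with polar angles $\alpha,\alpha'$,

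$$|\sin^2\alpha-\sin^2\alpha'|\le|\sin(\alpha-\alpha')|\le|v-v'|/|v|.$$

This also holds for $v'=0$, taking $\alpha'=0$. By overlap, each arm vector $(x_{a0,j},x_{a1,j})$ has length at least $1/(2\sigma_j)$. Hence

$$|\theta(x_j+z)-\tau_j^+|\le\min\{1,3\sigma_j|z|\}.\tag{4}$$

This proves the first claim.

3. *Mean.* The convolution of $G_\rho$ with the standard Gaussian density is the density of $\xi/\omega$, where $\xi\sim\kappa^{\otimes4}$. Thus $T_j^\rho=\theta(x_j+\xi/\omega)$ has survival function $EU_j^\rho$. The second claim follows from (4).

4. *Fluctuation.* Since $\omega^2\ge1/24$, Cauchy–Schwarz and Plancherel give

$$\int(1+|v|)|g_\rho(v)|\,dv\lesssim\|\hat g_\rho\|_{L^2(\mathbb R)}+\|\hat g_\rho''\|_{L^2(\mathbb R)}\lesssim(1+\omega)^3e^{\omega^2/2}.$$

Hence $\int(1+|z|)|G_\rho(z)|\,dz\lesssim e^{3\omega^2}=\rho^{1/8}$. Because $\int G_\rho=1$, Minkowski's inequality and (4) give

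$$\|U_j^\rho-1\{\tau_j>\cdot\}\|_r\le\int|\theta(Z_j+z)-\tau_j^+|^{1/r}|G_\rho(z)|\,dz\lesssim\min(1,\sigma_j)^{1/r}(1+|\zeta_j|)\rho^{1/8}.$$

Square and take expectations. Centering costs a factor of at most four. ∎

The next bound shows that $k$ increments multiply the second moment by only $k$.

**Lemma 3** (Maximal bound for $k$ increments). Let $h_1,\dots,h_d$ be independent centered random elements of $L^1[0,1]$. For finite $k$,

$$E\,\mathrm{TV}_k\Big(t\mapsto\int_t^1\sum_jh_j\Big)^2\lesssim k\sum_jE\|h_j\|_1^2 .$$

*Proof.* The variation equals $\sup_f\sum_j\int fh_j$, where $f$ ranges over the functions $\sum_{i=1}^k\pm1_{(t_{i-1},t_i]}$ with $t_0\le\dots\le t_k$. By symmetrization, we may insert independent signs at the cost of a factor four.

Condition on the $h_j$. Put $\Sigma^2=\sum_j\|h_j\|_1^2$, and suppose $\Sigma>0$. Let $Q$ be the probability law with density $\Sigma^{-2}\sum_j\|h_j\|_1|h_j|$. By Cauchy–Schwarz,

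$$\sum_j\Big(\int(f-f')h_j\Big)^2\le\Sigma^2\|f-f'\|_{L^2(Q)}^2 .$$

The signed process is therefore sub-Gaussian for the metric $\Sigma\|\cdot\|_{L^2(Q)}$.

For $0<\eta\le1$, round the breakpoints down to a grid that divides $[0,1]$ into $I=\lceil4(k+1)/\eta^2\rceil$ intervals of equal $Q$-mass. This moves $f$ by at most $\eta$ in $L^2(Q)$. The number of rounded functions is at most $2^k\binom{I+k+1}{k+1}$, whose logarithm is $\lesssim k\log(2/\eta)$.

The class contains zero. Dudley's entropy bound [van der Vaart and Wellner, 1996, Section 2.2] now bounds the conditional $L_2$ norm of the supremum by a constant times $\Sigma\int_0^1\sqrt{k\log(2/\eta)}\,d\eta\lesssim\Sigma\sqrt k$. ∎

To separate the error in the masses from the error in the effects, define

$$D^\circ(t)=\sum_j\widehat p_j1\{\tau_j>t\},\qquad\lambda^\circ=\mathcal RD^\circ .$$

Since $D^\circ(t)$ is a sample proportion,

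$$\|D^\circ(t)-D_P(t)\|_{L_2}\le n^{-1/2}\quad\text{for every }t.\tag{5}$$

**Lemma 4** (Errors summed over scales). Suppose $\chi(1)<1$, and put $\mathcal B_s=\{b:|\widehat\lambda^s_b-\lambda_b^\circ|>2s\}$. In the ideal experiment,

$$\sum_{s\in\mathcal S}\frac{\big\|\,|\mathcal B_s|\,\big\|_{L_2}}{\chi(s)}\lesssim1 .$$

*Proof.* 1. *Decomposition.* Let $\overline D_s$ be $\widehat D_s$ with each $U_j^{\rho_s}$ replaced by its mean. Given the data, $\overline D_s$ and $D^\circ$ are survival functions of mixtures with the same weights $\widehat p_j$. Couple them through the cell label. Lemma 1 gives

$$s|\mathcal B_s|\le\|\widehat D_s-\overline D_s\|_1+\sum_{j\in\mathcal A_s}\widehat p_jE(|T_j^{\rho_s}-\tau_j^+|-s)_++\sum_{j\notin\mathcal A_s}\widehat p_j(|\theta(Z_j)-\tau_j^+|-s)_+ .$$

For $x\in[0,1]$, we have $(x-s)_+/s\le\min\{1/s,\ x/s,\ (x/s)^4\}$. Put

$$v_{js}=n\epsilon p_js^2L_s,\qquad f(v)=\min\{v^{-1/2},v^{-2}\}.$$

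Apply Lemma 2 and Minkowski's inequality conditionally on $\widehat p$. This gives $\|\,|\mathcal B_s|\,\|_{L_2}\lesssim\mathrm I_s+1\{ds\ge1\}(\mathrm{II}_s+\mathrm{III}_s)$, where

$$\mathrm I_s=\Big\|\sum_j\widehat p_jf(v_{js})\Big\|_{L_2},\qquad\mathrm{II}_s=\sum_j\big\|\widehat p_j1\{\widehat p_j>a_s\}\big\|_{L_2}\min\Big\{\frac1s,\frac{\sigma_j^4}{s^4}\Big\},$$

$$\mathrm{III}_s=s^{-1}\big(E\|\widehat D_s-\overline D_s\|_2^2\big)^{1/2}.$$

When $ds<1$, we used $\mathcal A_s=\emptyset$ and $L_s\le2$ to absorb the plug-in terms into $\mathrm I_s$.

2. *Smoothing error.* The sum in $\mathrm I_s$ is a sample mean of size $m$, and $p_j=v_{js}\chi(s)/d$. Bounding its mean and its standard deviation gives

$$\frac{\mathrm I_s}{\chi(s)}\le\frac1d\sum_j\min\{v_{js}^{1/2},v_{js}^{-1}\}+\{m\chi(s)\}^{-1/2}.$$

For each $j$, the number $v_{js}$ changes by a factor of at least four between consecutive scales. The first term therefore has a bounded sum over $s$. So does the second, because $\chi(s)\ge\chi(1)/s^2$ and $n\chi(1)\ge1$.

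3. *Frequent cells.* The binomial fourth moment gives $\|\widehat p_j^{\,2}\|_{L_2}\lesssim p_j^2+n^{-2}$. Also $\widehat p_j1\{\widehat p_j>a_s\}\le\widehat p_j^{\,2}/a_s$. Both $p_j^2\sigma_j^4/s^4$ and $1/(n^2s)$ are at most $(n\epsilon s^2)^{-2}$. Hence

$$\mathrm{II}_s\lesssim\frac d{a_s(n\epsilon s^2)^2}=\chi(s)L_s\rho_s^{-1/6}.$$

4. *Fluctuation.* Given $\widehat p$, the summands of $\widehat D_s-\overline D_s$ are independent and centered. By Lemma 2 and $E\sqrt{\widehat p_j}\le\sqrt{p_j}$,

$$\mathrm{III}_s^2\lesssim\frac{\rho_s^{1/4}}{s^2}E\sum_{j\in\mathcal A_s}\widehat p_j^{\,2}\sigma_j\le\frac{\rho_s^{1/4}a_s^{3/2}}{s^2}\cdot\frac d{\sqrt{n\epsilon}}=\{\chi(s)L_s\}^2\frac{\rho_s^{1/2}}{ds}.$$

When $ds\ge1$, we have $\rho_s\le4ds$, so $\mathrm{III}_s\lesssim\chi(s)L_s\rho_s^{-1/4}$. The sum of $L_s\rho_s^{-1/6}$ over dyadic $s\ge1/d$ is bounded, which completes the proof. ∎

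### A.3 A family with many near-ties

Let $W(z)=\{\sin(\pi z/8)/(\pi z/8)\}^4$. Its integral over $\mathbb R$ is $16/3$, and its Fourier transform is supported in $[-\pi/2,\pi/2]$. By Poisson summation, $W$ sums to $8/3$ over the even integers and also over the odd integers.

Let $\nu_0$ and $\nu_1$ be the probability laws with masses $\frac38W(l)$ on the even and the odd integers $l$, respectively. Then $\nu_0\{0\}=3/8$, and both laws have masses $\lesssim l^{-4}$.

**Lemma 5** (Parity is hidden by Poisson noise). Let $y\ge1$. Consider finitely many independent Poisson variables with means $(x_i+\gamma_il)^2$, where $x_i,\gamma_i$ are real and $\sum_i\gamma_i^2\le1/(2y)$. Their joint laws under $l\sim\nu_0$ and $l\sim\nu_1$ are at total variation distance $\lesssim e^{-y/2}$.

*Proof.* Fix an event. Let $\Phi(z)$ be the series for its probability, with $l$ replaced by $z\in\mathbb C$. The series converges locally uniformly, so $\Phi$ is entire. For complex $w$,

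$$\sum_{N\ge0}\big|e^{-w^2}w^{2N}/N!\big|=e^{2(\operatorname{Im}w)^2}.$$

Thus $|\Phi(z)|\le e^y$ on the strip $|\operatorname{Im}z|\le y$. Apply the residue theorem on rectangles whose vertical sides pass through half-integers tending to infinity. This gives

$$\sum_{l\in\mathbb Z}(-1)^lW(l)\Phi(l)=\frac1{2\mathrm i}\Big(\int_{\operatorname{Im}z=-y}-\int_{\operatorname{Im}z=y}\Big)\frac{W(z)\Phi(z)}{\sin\pi z}\,dz.$$

On these two lines, $|W(z)|\lesssim e^{\pi y/2}|z|^{-4}$ and $|\sin\pi z|\ge\sinh\pi y$. The right side therefore has modulus $\lesssim e^{(1-\pi/2)y}\le e^{-y/2}$. The left side is $8/3$ times the difference between the two probabilities of the event. ∎

The following proposition supplies the large-alphabet part of both converses. It says that the mass near each of $K$ prices cannot be estimated accurately, even with some slack in the price.

**Proposition 2** (Local masses of the effect law). There is a universal $s_*\in(0,1/64]$ with the following property. Let $0<s\le s_*$, and let $K$ be an integer with $1\le K\le\min\{d-1,s_*/s\}$. There are prices $c_1<\dots<c_K$ in $[1/4,3/4]$, with disjoint intervals $I_i=(c_i-2s,c_i+2s)$, such that all possibly randomized real statistics $T_1,\dots,T_K$ satisfy

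$$\sup_PE_P\sum_{i=1}^K\Delta_i\gtrsim\min\Big\{1,\frac d{n\epsilon s^2\log(e+d/K)}\Big\}.$$

Here $\Delta_i=(\Gamma_P\{c_i\}-T_i)_++(T_i-\Gamma_P(I_i))_+$ is the distance from $T_i$ to the interval $[\Gamma_P\{c_i\},\Gamma_P(I_i)]$.

*Proof.* 1. *Parameters.* Let $H\ge4$ and $C_1\ge2$ be large universal constants, chosen below. Set $s_*=1/(16H)$ and

$$\eta=8s,\qquad J=\Big\lfloor\frac{d-1}K\Big\rfloor,\qquad y=C_1\log(e+d/K),\qquad u=\min\Big\{\frac1d,\frac1{108\,n\epsilon\eta^2y}\Big\}.$$

Then $KJ\ge d/4$ and $KH\eta\le1/2$. Put $\varphi_i=\pi/6+(i-1)H\eta\in[\pi/6,\pi/3]$ and $c_i=\sin^2\varphi_i$.

2. *Prior.* Form $K$ blocks of $J$ cells, and draw independent fair bits $\beta_1,\dots,\beta_K$. Give each cell of block $i$ an independent label $l\sim\nu_{\beta_i}$ and the following weights.

| $(A,Y)$ | Weight |
|---|---|
| $(1,1)$ | $u\epsilon(\sin\varphi_i+\eta l\cos\varphi_i)^2$ |
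| $(1,0)$ | $u\epsilon(\cos\varphi_i-\eta l\sin\varphi_i)^2$ |
| $(0,0)$ | $u(1-\epsilon)+u\epsilon\eta^2l^2$ |
| $(0,1)$ | $0$ |

Add one cell of weight $1$, with propensity $1/2$ and zero outcomes. Leave any remaining cells empty. Divide by the total weight $S\ge1$, and generate potential outcomes independently of $A$ given $X$.

A block cell has weight $u(1+2\epsilon\eta^2l^2)$ and effect $\sin^2(\varphi_i+\arctan\eta l)$. Its propensity is $\epsilon(1+\eta^2l^2)/(1+2\epsilon\eta^2l^2)\in[\epsilon,1/2]$. The resulting law $P$ therefore belongs to $\mathcal M_{d,\epsilon}$. Both label laws have finite second moments and $\eta\le1/(2H)$, so $E[S\mid\beta]\le3$ for large $H$.

3. *Separation.* Call a block cell *far* if $|l|>H/4$. The angle $\varphi_i+\arctan\eta l$ of any other block cell is within $H\eta/4\le1/8$ of $\varphi_i$. It therefore lies in $[\pi/12,5\pi/12]$, where $\sin^2$ has derivative at least $1/2$. In particular, the centers are at least $4Hs$ apart, so the $I_i$ are disjoint.

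If $\beta_i=1$, every such angle is at distance at least $\eta/2$ from $\varphi_i$. In block $i$ this holds because $l$ is odd, and in the other blocks it follows from the spacing. The corresponding effect is at distance at least $\eta/4=2s$ from $c_i$. The added cell has effect zero. Hence only far cells contribute to $\Gamma_P(I_i)$ when $\beta_i=1$, and

$$E\sum_i\beta_i\Gamma_P(I_i)\lesssim KJu\sum_{|l|>H/4}(1+l^2)l^{-4}\lesssim\frac{KJu}H.\tag{6}$$

4. *Indistinguishability.* Observe independent Poisson counts with means $27n$ times the unnormalized weights, and let $M'$ be their total. The added cell alone has mean count $27n$, so Chebyshev's inequality gives $\Pr(M'<n\mid\text{labels})\le1/24$.

On $\{M'\ge n\}$, order the records at random and compute the $T_i$ from the first $n$. Given the labels and $M'$, these records are independent draws from $P$. Therefore

$$\sup_PE_P\sum_i\Delta_i\ge E\Big[1\{M'\ge n\}\sum_i\Delta_i\Big].$$

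Split the control count of a cell according to the two terms of its weight. The cell's data are then a function of four Poisson variables of the form in Lemma 5, with $\sum\gamma^2=54nu\epsilon\eta^2\le1/(2y)$. The blocks are independent. The laws of all the data given $\beta_i=0$ and given $\beta_i=1$ are thus at total variation distance $\lesssim Je^{-y/2}$. Since $J\le d/K$, a large universal $C_1$ makes this distance at most $1/24$.

5. *Testing.* Put $\alpha=Ju/288$ and $\mathcal E_i=\{M'\ge n,\ \Gamma_P\{c_i\}\ge\alpha\}$. Given $\beta_i=0$, the proportion of zero labels in block $i$ has mean $3/8$. It is at most one, so it is at least $1/4$ with probability at least $1/6$. Markov's inequality gives $\Pr(S>72\mid\beta_i=0)\le1/24$. Thus

$$\Pr(\mathcal E_i\mid\beta_i=0)\ge\frac16-\frac2{24}=\frac1{12}.$$

Let $\widetilde T_i=1\{M'\ge n\}\min\{(T_i)_+,\alpha\}$. Pointwise,

$$1\{M'\ge n\}\Delta_i\ge\alpha1_{\mathcal E_i}-\widetilde T_i\qquad\text{and}\qquad1\{M'\ge n\}\Delta_i\ge\widetilde T_i-\Gamma_P(I_i).$$

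Use the first inequality when $\beta_i=0$ and the second when $\beta_i=1$. By step 4, the two conditional means of $\widetilde T_i$ differ by at most $\alpha/24$. Hence

$$E[1\{M'\ge n\}\Delta_i]\ge\frac\alpha{48}-E[\beta_i\Gamma_P(I_i)].$$

Choose $H$ so large that the left side of (6) is at most $K\alpha/96$. Summing over $i$ leaves $K\alpha/96\gtrsim du$, which has the asserted order. ∎

## B Proofs of the main results

*Proof of Proposition 1.* It suffices to treat finite $k$ and fixed budgets $b_0<\dots<b_k$. Restrict the infima to a finite set of prices that contains near-minimizers for both $F$ and $F'$ at these budgets. This changes the relevant values by arbitrarily little, so we may assume that the price set is finite.

Put $h=F-F'$. For $v\in[0,1]$, let $t_v(b)$ be the least minimizer of $bt+F'(t)+vh(t)$. The minimum is piecewise linear in $v$, with slope $h(t_v(b))$ outside finitely many points. Hence

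$$\mathcal LF(b)-\mathcal LF'(b)=\int_0^1h(t_v(b))\,dv.$$

Adding the optimality inequalities at two budgets $b,b'$ gives $(b'-b)\{t_v(b')-t_v(b)\}\le0$. The prices $t_v(b_i)$ are therefore monotone in $i$, and

$$\sum_i|h(t_v(b_i))-h(t_v(b_{i-1}))|\le\mathrm{TV}_k(h)$$

for every $v$. Integrate over $v$. ∎

*Proof of Theorem 2.* 1. *Rescaling the loss.* Put $R=\sup_{0<s\le1}\ell(s)\psi(s)$, and set $\ell(x)=\ell(1)$ for $x>1$. The function $\psi$ is nonincreasing and satisfies $\psi(s/2)\le8\psi(s)$. Therefore

$$\ell(32s)\lesssim R/\psi(s),\qquad0<s\le1.\tag{7}$$

Also $\ell(0)\le R$, because $\psi=1$ near zero.

If $\chi(1)\ge1$, then $\psi(1)=1$ and the loss is at most $\ell(1)=R$. Suppose instead that $\chi(1)<1$. Overflow costs $\lesssim\ell(1)/\sqrt n\le R$, so we work in the ideal experiment. We use

$$\ell(|\widehat\lambda-\lambda(P)|)\le\ell(2|\widehat\lambda-\lambda^\circ|)+\ell(2|\lambda^\circ-\lambda(P)|).$$

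2. *Merging the scales.* Suppose that $b\notin\mathcal B_{s'}$ for every $s'\ge s$ in $\mathcal S$. Consecutive estimates then differ by at most $2s'+4s'=6s'$. By induction, $\widetilde\lambda^s_b=\widehat\lambda^s_b$. The later steps move this value by at most $6s$ in total, so $|\widehat\lambda_b-\lambda_b^\circ|\le8s$.

The set $\mathcal B_1$ is empty. If $s$ is the largest scale with $b\in\mathcal B_s$, the error at $b$ is thus at most $16s$. If there is no such scale, it is at most $8\underline s$. Hence

$$\int_0^1\ell(2|\widehat\lambda-\lambda^\circ|)\,db\le\ell(16\underline s)+\sum_{s\in\mathcal S}\ell(32s)|\mathcal B_s|.$$

On $\mathcal S$ we have $\psi\ge\chi$, and $\chi(\underline s)\ge1/8$. By (7) and Lemma 4, the right side has $L_2$ norm $\lesssim R$.

3. *Error in the masses.* By (7) and (1), $\ell(2x)\lesssim R\{1+\sqrt n\,(d^{-1}1\{x>0\}+x)\}$ for $x\in[0,1]$. Therefore

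$$\int_0^1\ell(2|\lambda^\circ-\lambda(P)|)\,db\lesssim R\Big[1+\frac{\sqrt n}d\big|\{\lambda^\circ\ne\lambda(P)\}\big|+\sqrt n\,\|\lambda^\circ-\lambda(P)\|_1\Big].$$

Both $D^\circ$ and $D_P$ are right-continuous step functions. They jump only at the $\tau_j^+$ and equal one to the left of all these points. The two shadow-price curves can thus differ at $b$ only if $b$ lies between $D^\circ(\tau_j^+)$ and $D_P(\tau_j^+)$ for some $j$.

By (5), the measure of that set has $L_2$ norm at most $d/\sqrt n$. By Lemma 1 and (5), $\|\lambda^\circ-\lambda(P)\|_1$ has $L_2$ norm at most $n^{-1/2}$. This proves attainment.

4. *The large-alphabet term of the converse.* Fix $s\le s_*$ and an estimator. Put $\mathcal E=\{b:|\widehat\lambda_b-\lambda_b(P)|\ge s\}$. The loss is at least $\ell(s)|\mathcal E|$, so it suffices to prove $\sup_PE_P|\mathcal E|\gtrsim\psi(s)$.

Apply Proposition 2 with $K=\min\{d-1,\lfloor s_*/s\rfloor\}$ and $T_i=|\{b:|\widehat\lambda_b-c_i|<s\}|$. Since $\lambda(P)$ has law $\Gamma_P$,

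$$\Delta_i\le|\mathcal E\cap\{\lambda(P)=c_i\}|+|\mathcal E\cap\{|\widehat\lambda-c_i|<s\}|.$$

Each of these two families of sets is disjoint in $i$, so $\sum_i\Delta_i\le2|\mathcal E|$. Because $d/K\lesssim1+ds$, we obtain $\sup_PE_P|\mathcal E|\gtrsim\min\{1,\chi(s)\}$.

5. *The root-$n$ term of the converse.* Now put $K=\min\{d-1,\lfloor1/(2s)\rfloor,\lfloor\sqrt n\rfloor\}$ and $\delta=1/(8\sqrt n)$. Take cells $i=0,\dots,K$ with propensity $1/2$, control mean zero, and treated mean $2si$.

Under the first law, cell $K$ has mass $1/4$ and each of the cells $1,\dots,K-1$ has mass $1/(2K)$. Cell $0$ has the remaining mass, which is at least $1/4$. The second law moves mass $\delta$ from cell $0$ to cell $K$.

The one-record chi-squared divergence is at most $8\delta^2=1/(8n)$. By Pinsker's inequality, the two sample laws are at total variation distance at most $1/4$. Since $\delta\le1/(2K)$, the two shadow-price curves differ by $2s$ on a set of measure $K\delta$.

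At each budget in this set, any estimate errs by at least $s$ under one of the laws. The two values of $E_P|\mathcal E|$ therefore sum to at least

$$\tfrac34K\delta\gtrsim\min\{1,\min(d,1/s)/\sqrt n\}.$$

Together with step 4, this proves the converse. ∎

*Proof of Corollary 2.* The first claim is Theorem 2 with $\ell(x)=1\{x\ge s\}$. For $\ell(x)=x^q$, the minimax order is $\sup_{s\le1}s^q\psi(s)$. The first term of $\psi$ contributes $n^{-1/2}$, attained at $s=1$. It remains to evaluate $\sup_{s\le1}s^q\min\{1,\chi(s)\}$.

Let $q\le2$. Then $s^q\chi(s)$ is decreasing, so the supremum is $\min(1,v/d)^q$, where $v$ solves $v^2\log(e+v)=d^3/(n\epsilon)$. This equation gives $\log(e+v)\asymp\log\{e+d^3/(n\epsilon)\}$. Hence $\min(1,v/d)\asymp r_\infty$.

Let $q>2$. The inequality $L_1\le L_s\{1+\log(1/s)\}$ gives $s^q\chi(s)\lesssim\chi(1)$. The supremum therefore has order $\min\{1,\chi(1)\}\asymp r_1^2$. ∎

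*Proof of Theorem 1.* 1. *Lower bound.* Put $s=s_*r_k$ and $K=\min\{k,d-1,\lfloor1/r_k\rfloor\}$. Then

$$d/K\lesssim1+d/k+dr_k\le1+d/k+\sqrt{d^3/(n\epsilon)}.$$

The lower bound in Proposition 2 is therefore at least a universal positive constant.

Given $\widehat V$, define $\widehat F(t)=\sup_b\{\widehat V_b-bt\}$ and

$$T_i=\frac{\widehat F(c_i-2s)-2\widehat F(c_i)+\widehat F(c_i+2s)}{2s}.$$

The same expression with $F_P$ in place of $\widehat F$ equals $\int\{1-|t-c_i|/(2s)\}_+\,d\Gamma_P(t)$. This number lies in $[\Gamma_P\{c_i\},\Gamma_P(I_i)]$. By (2) and Proposition 1,

$$2s\sum_i\Delta_i\le\mathrm{TV}_{3K}(\widehat F-F_P)\le\mathrm{TV}_{3K}(\widehat V-V(P))\le3\,\mathrm{TV}_k(\widehat V-V(P)).$$

Thus $\sup_PE_P\mathrm{TV}_k(\widehat V-V(P))\gtrsim r_k$. Jensen's inequality gives the squared bound.

2. *Reduction for the upper bound.* The zero curve has loss at most one. By (3), we may assume $n\epsilon\ge1$ and $r_k<1$, and overflow costs $\lesssim r_1$. We may also use randomization, since conditional averaging given the sample does not increase a convex loss.

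3. *A bound for all $k$.* Take $\widetilde V_b=\int_0^b\widehat\lambda$, with $\widehat\lambda$ from Algorithm 2. By (2), $\mathrm{TV}_k(\widetilde V-V(P))\le\|\widehat\lambda-\lambda(P)\|_1$. Theorem 2, the calculation in Corollary 2 with $q=1$, and (3) give

$$E_P\mathrm{TV}_k(\widetilde V-V(P))^2\lesssim\frac d{n\epsilon\log\{e+d^3/(n\epsilon)\}}.\tag{8}$$

4. *A bound for $k\le d$.* Put $\rho=e+d/k$, and define instead

$$\widehat D=\sum_j\widehat p_jU_j^\rho,\qquad\widehat F(t)=\int_t^1\widehat D,\qquad\widetilde V=\mathcal L\widehat F.$$

Let $\overline D=\sum_j\widehat p_jEU_j^\rho$. Constants do not affect $\mathrm{TV}_k$, so Proposition 1 gives

$$\mathrm{TV}_k(\widetilde V-V(P))\le\|D^\circ-D_P\|_1+\|\overline D-D^\circ\|_1+\mathrm{TV}_k\Big(t\mapsto\int_t^1(\widehat D-\overline D)\Big).$$

The first term has second moment at most $1/n$, by (5). For the second, Lemma 2 and Jensen's inequality give

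$$E\|\overline D-D^\circ\|_1^2\lesssim\frac{E(\sum_j\widehat p_j\sigma_j)^2}{\log\rho}\le\frac{\sum_jp_j\sigma_j^2}{\log\rho}\le\frac d{n\epsilon\log\rho}.$$

For the third, apply Lemmas 2 and 3 conditionally on $\widehat p$. Its second moment is at most a constant times

$$k\rho^{1/4}\sum_jE\widehat p_j^{\,2}\min(1,\sigma_j^2)\le k\rho^{1/4}\sum_j\Big(p_j^2\sigma_j^2+\frac{p_j}m\Big)\le\frac{3k\rho^{1/4}}{n\epsilon}.$$

Since $k\le4d/\rho$, the three bounds give

$$E_P\mathrm{TV}_k(\widetilde V-V(P))^2\lesssim\frac d{n\epsilon\log(e+d/k)}.\tag{9}$$

Use the estimator with the smaller of the bounds (8) and (9) when $k\le d$, and use (8) when $k>d$. The resulting $\widetilde V$ satisfies $E_P\mathrm{TV}_k(\widetilde V-V(P))^2\lesssim r_k^2$.

5. *The value at zero budget.* Replace each record $(X,A,Y)$ by $(X,1-A,(1-A)Y)$. The new records come from a law $P'\in\mathcal M_{d,\epsilon}$ whose cell effects are $\mu_{0j}\ge0$. Hence $V_1(P')-V_0(P')=B(P)$.

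Apply step 4 with $k=1$ to these records, and let $\widehat B$ be the estimated increment from $0$ to $1$. By (9), and since $n\epsilon\ge1$ and $r_k<1$,

$$E_P(\widehat B-B(P))^2\lesssim\frac d{n\epsilon\log(ed)}\lesssim r_k^2 .$$

Finally, set $\widehat V_b=\widehat B+\widetilde V_b-\widetilde V_0$. Then

$$\|\widehat V-V(P)\|_{(k)}=|\widehat B-B(P)|+\mathrm{TV}_k(\widetilde V-V(P)),$$

which proves the upper bound. ∎

*Proof of Corollary 1.* The case $q=1$ is Theorem 1 with $k=\infty$. For $q>1$, the lower bound follows from $\|h\|_{q\text{-var}}\ge\|h\|_{(1)}$ and (3).

For the upper bound, put $k=\lceil\sqrt d\rceil$. In any partition, the $k$ largest absolute increments of $h$ sum to at most $\mathrm{TV}_{2k}(h)$. Each remaining one is at most $\mathrm{TV}_\infty(h)/k$, and together they sum to at most $\mathrm{TV}_\infty(h)$. Hence

$$\|h\|_{q\text{-var}}\le\|h\|_{(2k)}+k^{1/q-1}\|h\|_{(\infty)}.$$

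Let $\widehat V'$ and $\widehat V''$ attain the orders in Theorem 1 for the indices $2k$ and $\infty$. Define

$$\Psi(h)=\|h-\widehat V'\|_{(2k)}+k^{1/q-1}\|h-\widehat V''\|_{(\infty)}.$$

Choose $\widehat V$ to minimize $\Psi$ to within $r_1$ over $\{V(P):P\in\mathcal M_{d,\epsilon}\}$. The sample space is finite, so this choice is measurable. By the triangle inequality,

$$\|\widehat V-V(P)\|_{q\text{-var}}\le\Psi(\widehat V)+\Psi(V(P))\le2\Psi(V(P))+r_1.$$

We have $r_{2k}\lesssim r_1$, because $\log\{e+d/(2k)\}\gtrsim\log(ed)$. By (3), also $k^{1/q-1}r_\infty\lesssim r_1$. The right side therefore has $L_2$ norm $\lesssim r_1$. ∎

## References

[Source] The manuscript, on the squared supremum risk of the budget-value curve over a discrete covariate alphabet, to which this paper responds.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39, 1012–1041.

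CausalSmith (2026). The unrestricted scalar oracle-value result, as cited in [Source].

Chernozhukov, V., Fernández-Val, I. and Galichon, A. (2010). Quantile and probability curves without crossing. *Econometrica* 78, 1093–1125.

Chernozhukov, V., Fernández-Val, I. and Luo, Y. (2018). The sorted effects method: discovering heterogeneous effects beyond their averages. *Econometrica* 86, 1911–1938.

Han, Y., Jiao, J. and Weissman, T. (2018). Local moment matching: a unified methodology for symmetric functional estimation and distribution estimation under Wasserstein distance. *COLT*. arXiv:1802.08405.

Jiao, J., Han, Y. and Weissman, T. (2018). Minimax estimation of the $L_1$ distance. *IEEE Transactions on Information Theory* 64, 6672–6706.

Johnson, N. L., Kotz, S. and Balakrishnan, N. (1995). *Continuous Univariate Distributions*, Vol. 2, 2nd ed. Wiley.

Koch, B., Chou, W., Bibaut, A. and Kallus, N. (2026). Policy learning with weak signals. arXiv:2610.10167.

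Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications* 35, 454–466.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113, 221–253.

Stefanski, L. A. and Carroll, R. J. (1990). Deconvoluting kernel density estimators. *Statistics* 21, 169–184.

Teh, A. and Polyanskiy, Y. (2023). Comparing Poisson and Gaussian channels (extended). arXiv:2306.16735.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Vinayak, R. K., Kong, W., Valiant, G. and Kakade, S. M. (2019). Maximum likelihood estimation for learning populations of parameters. *ICML*. arXiv:1902.04553.
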